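\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}[section]

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IB}{\mathbb{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{{\rm d}}
\newcommand{\Id}{{\rm Id}}
\numberwithin{equation}{section}

\title[Kurdyka--{\L}ojasiewicz exponents forced by the metric]{Sharp Kurdyka--{\L}ojasiewicz exponents forced by the metric for convex multiobjective optimization on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which Riemannian metrics make every convex multiobjective problem satisfy a Kurdyka--{\L}ojasiewicz-like inequality at the Pareto points that minimize no single objective. The answer depends on one number $j$, the order to which a parallel field can imitate a Jacobi field at the point. For $\nu$-H\"older Jacobians the best exponent is exactly $1-\frac{\nu}{(1+\nu)(j+2)}$, for every metric and every point. A generic metric has $j\le3$ everywhere, which gives the exponent $9/10$ for Lipschitz Jacobians in all dimensions. For objectives that are only continuously differentiable, we show that the inexact descent algorithm still converges at the rate $(\log T_k)^{-1/(2j+2)}$, where $T_k$ is the sum of the step sizes, and that this exponent is optimal for each $j$. Neither an exponent nor a rate of this kind exists in Euclidean spaces.
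\end{abstract}

\maketitle

\section{Introduction}

Let $M$ be a complete Riemannian manifold of dimension $m\ge2$, and let $F=(f_i)_{i\in I}:M\to\IR^n$, $I=\{1,\dots,n\}$, be continuously differentiable. We consider the multiobjective problem
\begin{equation}\label{MP}
\min_{p\in M}F(p),
\end{equation}
where $\IR^n$ carries the componentwise order $\preceq$ and its strict version $\prec$. The steepest descent method for \eqref{MP} is due to Fliege and Svaiter \cite{FS} in Euclidean spaces. Inexact directions were treated in \cite{DS}, and the Riemannian versions in \cite{BFO,BCS}. For convex objectives with Lipschitz gradients, the known guarantees are convergence of the iterates and bounds of order $1/k$ on function values; see \cite{TFY} for $\IR^m$ and \cite{FLP} for manifolds of curvature bounded from below.

Rates for the iterates have required further hypotheses on $F$. Wang, Wang and Li \cite{WWL} proved linear convergence on an arbitrary manifold under the Kurdyka--{\L}ojasiewicz-like condition
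\begin{equation}\label{KL}
\|v(p)\|\ge c\,\varphi(p)^{e}\quad\mbox{for $p$ near $\bar p$}
\end{equation}
with $e=\frac12$. Here $v(p)$ is the steepest descent direction and
$$\varphi(p):=\sup_{q\in M}\min_{i\in I}(f_i(p)-f_i(q)).$$
A Euclidean condition of the same type appears in \cite{TFY}. In $\IR^m$, convexity does not imply \eqref{KL} for any $e<1$. Indeed, for $F(x,y)=(h(x)+y,\,h(x)-y)$ the method is the gradient method for an arbitrary convex function $h$, which may be infinitely flat or satisfy no Kurdyka--{\L}ojasiewicz inequality at all \cite{BDLM}.

The analysis of \cite{WWL} is designed to be insensitive to curvature. Our purpose is to find out when the metric itself enforces \eqref{KL}, and with which exponent. We work under the following assumption.
\begin{itemize}
\item[{\bf (A)}] The point $\bar p$ is Pareto critical, $F$ is convex around $\bar p$, and $\nabla f_i(\bar p)\ne0$ for each $i\in I$.
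\end{itemize}
Thus $\bar p$ is a true compromise between the objectives, a situation that cannot occur when $n=1$. If $F$ is convex only locally, the supremum defining $\varphi$ is taken over a small ball. The answer is expressed through the \emph{Jacobi order} $j=j(\bar p)\in\{0,1,\dots,\infty\}$ of Definition \ref{def-j}, and it has two parts.

The first part concerns $\nu$-H\"older Jacobians, $0<\nu\le1$. Given $e<1$, condition \eqref{KL} holds for every such $F$ satisfying (A) if and only if $j<\infty$ and
\begin{equation}\label{theta}
e\ge1-\frac1\theta,\qquad\mbox{where}\quad\theta:=(j+2)\Big(1+\frac1\nu\Big)
\end{equation}
(Corollary \ref{cor-iff}). For step sizes bounded away from zero, the worst-case rate of the iterates is then exactly $k^{-1/(\theta-2)}$. For Lipschitz Jacobians the exponent is $3/4$ wherever no sectional curvature vanishes. For a generic metric, whatever the signs of its curvatures, it is at most $9/10$ everywhere and at most $5/6$ almost everywhere (Proposition \ref{prop-j}).

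The second part assumes only continuous differentiability, the standing hypothesis of \cite{WWL}. If $j<\infty$, the iterates still converge at the rate $(\log T_k)^{-1/(2j+2)}$, where $T_k\to\infty$ is the sum of the first $k$ step sizes (Theorems \ref{thm-local} and \ref{thm-global}). This exponent is optimal for every metric when $j=0$, and for a suitable metric when $j\ge1$ (Theorem \ref{thm-sharp}). The convergence theorems need neither s-compatible directions nor a lower curvature bound.

It is known that curvature restricts convex functions; see \cite{KLLN} on affine functions and \cite{CB} on interpolation. Strongly convex subsets of manifolds are studied in \cite{SMKAP}. The work closest to our proof is that of Lytchak and Petrunin \cite{LP}. Their key lemma, applied to an epigraph, shows that if a differentiable convex function is affine along a geodesic, then its gradient is a parallel Jacobi field there. We borrow from them the idea of moving vectors along a geodesic by Jacobi fields that vanish at one point, as well as their description of the jets of the curvature. Their results are qualitative. The main new step here is an optimal modulus of convexity for sublevel sets (Theorem \ref{thm-mod}). The passage from such a growth estimate to \eqref{KL}, and then to rates, follows a familiar pattern; cf.\ \cite{BNPS}.

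Section 2 introduces the Jacobi order and recalls the algorithm. The modulus of convexity is obtained in Section 3. Local and global convergence are treated in Sections 4 and 5, and sharpness in Section 6.

\section{Preliminaries and inexact descent algorithm}

\subsection{Notation}
We refer to \cite{Sakai} for Riemannian geometry. The manifold $M$ is smooth and connected, $\dd$ is its distance, and $\IB(p,r)$ is a closed ball. A function is convex on a set if it is convex along the geodesics in that set, and $F$ is convex if every $f_i$ is. A ball $\IB(\bar p,r)$ is called \emph{small} if $10r$ is less than $1$ and than the convexity radius at $\bar p$, and the functions under discussion are convex on $\IB(\bar p,10r)$. H\"older continuity around $\bar p$ is understood in a chart. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on the variable points or on the iteration index.

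\subsection{The Jacobi order}
Let $u\in T_pM$ be a unit vector and $\gamma(s):=\exp_p(su)$. We identify $T_{\gamma(s)}M$ with $T_pM$ by parallel transport and write the Jacobi equation as
$$J''+\cR_u(s)J=0,\qquad \cR_u(s)w:={\rm Rm}(w,\gamma'(s))\gamma'(s).$$
The operator $\cR_u(s)$ is self-adjoint and annihilates $u$.

\begin{definition}\label{def-j}
The order of an orthonormal pair $(u,w)$ in $T_pM$ is the order of vanishing of $s\mapsto\cR_u(s)w$ at $s=0$. The \emph{Jacobi order} $j(p)$ is the supremum of the orders of all such pairs.
\end{definition}

The pairs of order at least $N$ form a compact set. Hence the supremum is attained, even when it is infinite.

\begin{proposition}\label{prop-j}
{\rm (i)} If no sectional curvature at $p$ is zero, then $j(p)=0$.

{\rm (ii)} For a real analytic metric, $j(p)=\infty$ if and only if some geodesic through $p$ carries a nonzero parallel normal Jacobi field.

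{\rm (iii)} For a residual set of metrics on $M$ in the Whitney $C^\infty$ topology, $j\le3$ everywhere and $j\le1$ almost everywhere.
\end{proposition}

\begin{proof}
Assertions (i) and (ii) follow from the definition. For (iii), fix a point, the value of the metric there, and a unit vector $u$. By \cite[Corollary A.3 and Proposition A.4]{LP}, the map sending the $(N+1)$-jet of the metric to
$$\big(\cR_u(0),\dots,\cR_u^{(N-1)}(0)\big)\in{\rm Sym}(u^\perp)^N$$
is an algebraic submersion. For a unit vector $w\perp u$, the map $S\mapsto Sw$ sends ${\rm Sym}(u^\perp)$ onto $u^\perp$. So the jets for which $(u,w)$ has order at least $N$ have codimension $N(m-1)$. The orthonormal pairs form a manifold of dimension $2m-3$. Therefore the jets with $j\ge N$ form a semialgebraic set of codimension at least $N(m-1)-(2m-3)$. This number is $1$ for $N=2$, and is $2m-1>m$ for $N=4$. Thom's transversality theorem, applied to the strata of these two sets, gives (iii).
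\end{proof}

\subsection{Inexact descent algorithm}
For $p\in M$ and $v\in T_pM$ put
$$\alpha_p(v):=\max_{i\in I}\langle\nabla f_i(p),v\rangle+\tfrac12\|v\|^2,$$
and let $v(p)$ be the minimizer of $\alpha_p$. The field $v$ is continuous, $-v(p)$ is a convex combination of the gradients $\nabla f_i(p)$, and $p$ is Pareto critical exactly when $v(p)=0$; see \cite[Section 2.3]{WWL}. Consequently, if $F$ is convex along a minimal geodesic from $p$ to $q$, then
\begin{equation}\label{gap}
\min_{i\in I}(f_i(p)-f_i(q))\le\|v(p)\|\,\dd(p,q).
\end{equation}
We study the algorithm of \cite{WWL}.

\begin{algorithm}\label{alg}
Fix $p_0\in M$, $\sigma,\beta\in(0,1)$ and $R\ge1$. While $v(p_k)\ne0$, choose $v_k\in T_{p_k}M$ and $t_k\in(0,R]$ such that $\alpha_{p_k}(v_k)\le(1-\sigma)\alpha_{p_k}(v(p_k))$ and such that $p_{k+1}:=\exp_{p_k}(t_kv_k)$ satisfies
$$f_i(p_{k+1})\le f_i(p_k)+\beta t_k\langle\nabla f_i(p_k),v_k\rangle\quad\mbox{for each }i\in I.$$
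\end{algorithm}

We consider only infinite sequences, and set $T_k:=t_0+\dots+t_{k-1}$. The strong convexity of $\alpha_p$ and the identity $\alpha_p(v(p))=-\frac12\|v(p)\|^2$ give, as in \cite[Section 2]{WWL},
\begin{equation}\label{basic}
\|v_k-v(p_k)\|\le\sqrt\sigma\,\|v(p_k)\|,\qquad f_i(p_{k+1})\le f_i(p_k)-\frac{\beta t_k}2\|v_k\|^2 .
\end{equation}

\section{Uniform convexity under finite Jacobi order}

Throughout this section $j:=j(\bar p)<\infty$, and $p,q$ are distinct points of a small ball $\IB(\bar p,r)$. We decrease $r$ when needed; this does not affect constants already chosen. Write $\ell:=\dd(p,q)$ and $q=\exp_p(\ell u)$, and let $w^\perp$ be the component of $w\in T_pM$ orthogonal to $u$. Let
$$G(s):=\big((d\exp_p)_{su}\big)^*(d\exp_p)_{su}$$
be the metric tensor in normal coordinates at $p$. For $b\in[\frac12,1]$ set
$$Z_b:=\int_b^1t^{-2}G(\ell t)^{-1}\,dt,\qquad z_b:=\int_b^1t^{-2}\,dt=\frac{1-b}b,\qquad Z:=Z_{1/2}.$$
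Our main tool is the family of operators
$$A_b:=z_b^{-1}Z^{-1}Z_b,\qquad b\in\Delta:=[\tfrac23,\tfrac34].$$
All of them are self-adjoint for the same inner product $\langle Z\cdot,\cdot\rangle$ on $T_pM$. Note that $\frac13\le z_b\le\frac12$ on $\Delta$. The first lemma shows that these operators detect the Jacobi order.

\begin{lemma}\label{lem-A}
If $r$ is small enough, then $\|Z-\Id\|+\|A_b-\Id\|\le C\ell^2$ for $b\in\Delta$, and
\begin{equation}\label{move}
\max_{b\in\Delta}\|A_bw-w\|\ge c\,\ell^{j+2}\|w^\perp\|\quad\mbox{for each }w\in T_pM.
\end{equation}
\end{lemma}

\begin{proof}
The first estimate follows from $G(s)=\Id+O(s^2)$ and $z_{1/2}=1$. By the Gauss lemma $G(s)u=u$, so $A_bu=u$. It is therefore enough to prove \eqref{move} for unit vectors $w\perp u$. Expand
$$G(s)^{-1}=\Id+\sum_{h=2}^{j+2}s^hH_h+O(s^{j+3}),$$
where the operators $H_h$ depend continuously on $(p,u)$ and the remainder is uniform. We claim that
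\begin{equation}\label{H}
\sum_{h=2}^{j+2}\|H_hw\|\ge c.
\end{equation}
By compactness, it suffices to show that the sum is positive when $p=\bar p$. In that case $\cR_u(s)w=s^N\xi+O(s^{N+1})$ with $N\le j$ and $\xi\ne0$. The operator $Y(s):=s(d\exp_p)_{su}$ solves $Y''+\cR_uY=0$, $Y(0)=0$, $Y'(0)=\Id$. Hence
$$(Yw-sw)''+\cR_u(Yw-sw)=-s\cR_uw,\qquad (Y^*w-sw)''=-Y^*\cR_uw.$$
Both right-hand sides are $-s^{N+1}\xi+O(s^{N+2})$. Thus both $Yw$ and $Y^*w$ are of the form $sw-\frac{s^{N+3}}{(N+2)(N+3)}\xi+O(s^{N+4})$. Since $G=s^{-2}Y^*Y$, we obtain
$$G(s)w=w-\frac{2s^{N+2}}{(N+2)(N+3)}\,\xi+O(s^{N+3}).$$
So $H_{N+2}w\neq0$, and \eqref{H} holds.

Now put $\mu_h(b):=\int_b^1t^{h-2}dt-z_b\int_{1/2}^1t^{h-2}dt$. Then
$$z_bZ(A_bw-w)=(Z_b-z_bZ)w=\sum_{h=2}^{j+2}\mu_h(b)\,\ell^hH_hw+O(\ell^{j+3}).$$
The derivative $\mu_h'(b)$ is $-b^{h-2}$ plus a multiple of $b^{-2}$, so the functions $\mu_h$ are linearly independent on $\Delta$. The maximum over $\Delta$ of the norm of the last sum is therefore at least $c\sum_h\ell^h\|H_hw\|\ge c\,\ell^{j+2}$. This proves \eqref{move} for small $r$.
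\end{proof}

Let $f$ be continuously differentiable and convex around $\bar p$, and define
$$\psi(y):=f\big(\exp_p(\tfrac\ell2u+y)\big)-\max\{f(p),f(q)\}\quad\mbox{for }y\in T_pM,\ \|y\|\le r.$$
The next inequality comes from moving a point first towards $q$ and then back towards $p$. Adjoints refer to the Riemannian inner product.

\begin{lemma}\label{lem-trip}
If $r$ is small enough, then for all $b\in\Delta$ and $\|y\|\le r$ we have $\|z_bA_b^*y\|\le\|y\|$ and
\begin{equation}\label{trip}
\psi(z_bA_b^*y)\le z_b\psi(y)+C\|y\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma_y:[\frac12,1]\to M$ be the minimal geodesic from $\exp_p(\frac\ell2u+y)$ to $q$, and put
$$\Phi_b(y):=\frac1{2b}\exp_p^{-1}\gamma_y(b)-\frac\ell2u.$$
Then $\Phi_b(0)=0$. To find the differential of $\Phi_b$ at $0$, let $Y(t):=t(d\exp_p)_{t\ell u}$. This solves the Jacobi equation along $t\mapsto\exp_p(t\ell u)$, the operator $Y'Y^{-1}$ is self-adjoint, and $\frac d{dt}Z_t=-(Y^*Y)^{-1}$. It follows that
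$$(YZ_t)''=Y''Z_t+\big((Y'Y^{-1})^*-Y'Y^{-1}\big)(Y^*)^{-1}=Y''Z_t.$$
So $J(t):=2Y(t)Z_tZ^{-1}y$ is a Jacobi field, with $J(\frac12)=(d\exp_p)_{\ell u/2}\,y$ and $J(1)=0$. It is thus the variation field of $\gamma_{\varepsilon y}$ at $\varepsilon=0$, and
$$(d\Phi_b)_0\,y=Z_bZ^{-1}y=z_bA_b^*y.$$
The map $\Phi_b(y)$ is smooth in $(p,q,b,y)$, also across $p=q$. Hence $\|\Phi_b(y)-z_bA_b^*y\|\le C\|y\|^2$ uniformly. As $z_b\le\frac12$, both vectors have norm at most $\|y\|$ when $r$ is small.

Convexity of $f$ along $\gamma_y$, and then along the geodesic from $p$ to $\gamma_y(b)$, gives
$$\psi(\Phi_b(y))\le\frac1{2b}\cdot2(1-b)\,\psi(y)=z_b\psi(y).$$
Since $\psi$ is Lipschitz, uniformly in $p$ and $q$, \eqref{trip} follows.
\end{proof}

Without H\"older continuity we shall have to iterate \eqref{trip}. The following lemma extracts an almost fixed vector from a bounded orbit.

\begin{lemma}\label{lem-orbit}
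Let $\mathcal A$ be a compact set of self-adjoint operators on a Euclidean space, with $\|A-\Id\|\le\varepsilon\le1$ for $A\in\mathcal A$. For a vector $g$, let $O_k$ be the set of its images under products of at most $k$ members of $\mathcal A$, including $g$ itself. If $K\ge1$ and all vectors of $O_{2K}$ have norm at most $2$, then some $w\in O_K$ satisfies
$$\|Aw-w\|^2\le12\varepsilon/K\quad\mbox{for each }A\in\mathcal A.$$
\end{lemma}

\begin{proof}
The numbers $\pi_k:=\min_{\xi\in O_k}\|\xi\|^2$ are nonincreasing and lie in $[0,4]$. Choose $k<K$ with $\pi_k-\pi_{k+1}\le4/K$, and $w\in O_k$ with $\|w\|^2=\pi_k$. Fix $A\in\mathcal A$, with eigenvalues $\lambda_h\ge0$, and let $w_h$ be the coordinates of $w$ in an orthonormal eigenbasis. Then
$$\sum_h(\lambda_h^2-1)w_h^2=\|Aw\|^2-\|w\|^2\ge-\frac4K.$$
Since $K(\lambda^2-1)\le\lambda^{2K}$ for $\lambda\ge1$, we also have
$$\sum_{\lambda_h\ge1}(\lambda_h^2-1)w_h^2\le\frac{\|A^Kw\|^2}K\le\frac4K.$$
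Together these give $\sum_h|\lambda_h^2-1|w_h^2\le12/K$. It remains to use $(\lambda_h-1)^2\le\varepsilon|\lambda_h^2-1|$.
\end{proof}

We can now prove the main geometric estimate.

\begin{theorem}\label{thm-mod}
Let $f$ be continuously differentiable and convex around $\bar p$, with $\nabla f(\bar p)\ne0$ and $j=j(\bar p)<\infty$. Then there is a small ball about $\bar p$ in which the midpoint $x$ of any two distinct points $p,q$ satisfies
\begin{equation}\label{mod}
f(x)\le\max\{f(p),f(q)\}-\omega(\dd(p,q)),
\end{equation}
where one may take

{\rm (i)} $\omega(\ell)=c\,\ell^\theta$, with $\theta$ as in \eqref{theta}, if $\nabla f$ is $\nu$-H\"older around $\bar p$;

{\rm (ii)} $\omega(\ell)=\exp(-C\ell^{-(2j+2)})$ in all cases.
\end{theorem}

\begin{proof}
Normalize $\|\nabla f(\bar p)\|=1$ and put $g:=\nabla\psi(0)$. By continuity, for small $r$,
\begin{equation}\label{near}
0.9\le\|g\|\le1.1,\qquad\|\nabla\psi(y)-g\|\le0.1\quad\mbox{for }\|y\|\le r.
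\end{equation}
We have $\psi(0)\le0$. Let $\delta>0$ be any number with $\psi(0)\ge-\delta$; we must show that $\delta\ge\omega(\ell)$. We may assume $\delta\le\ell^2/4$, so that $\sqrt\delta\le r$. The function $s\mapsto\psi(su)$ is convex and is nonpositive at $\pm\ell/2$. Hence $|\langle g,u\rangle|\le2\delta/\ell\le0.1$, and $\|g^\perp\|\ge0.8$.

For $\Lambda>0$, let $S(\Lambda)$ be the set of $\xi\in T_pM$ such that
\begin{equation}\label{S}
\psi(y)\ge\langle\xi,y\rangle-\Lambda(\delta+\|y\|^2)\quad\mbox{whenever }\|y\|\le r.
\end{equation}
The gradient inequality for $f$ at $x$, written in normal coordinates at $p$, shows that $g\in S(C_0)$ for a constant $C_0$. We take $C_0$ at least as large as the constant in \eqref{trip}. If $\xi\in S(\Lambda)$ and $\Lambda\ge C_0$, then Lemma \ref{lem-trip} gives
$$z_b\psi(y)\ge z_b\langle A_b\xi,y\rangle-2\Lambda(\delta+\|y\|^2).$$
As $z_b\ge\frac13$, we conclude that
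\begin{equation}\label{transport}
A_bS(\Lambda)\subseteq S(6\Lambda)\quad\mbox{for }b\in\Delta,\ \Lambda\ge C_0.
\end{equation}

(i) In this case $\psi(y)\le\langle g,y\rangle+C\|y\|^{1+\nu}$. Apply \eqref{S} to $\xi=A_bg\in S(6C_0)$, with $y$ of length $\delta^{1/(1+\nu)}\le r$ in the direction of $\xi-g$. This gives $\|A_bg-g\|\le C\delta^{\nu/(1+\nu)}$ for each $b\in\Delta$. By \eqref{move}, $\ell^{j+2}\le C\delta^{\nu/(1+\nu)}$, that is, $\delta\ge c\,\ell^\theta$.

(ii) Let $K$ be the largest integer with $6^{2K}C_0\sqrt\delta\le\frac1{20}$. Then $\delta\ge c\,6^{-4K}$, so it suffices to prove $K\le C\ell^{-(2j+2)}$. We may assume $K\ge1$. Let $\xi$ be the image of $g$ under a product of at most $2K$ of the operators $A_b$. By \eqref{transport}, $\xi\in S(6^{2K}C_0)$. By \eqref{near}, $\psi(y)\le\langle g,y\rangle+0.1\|y\|$. Taking $y$ of length $\sqrt\delta$ in the direction of $\xi-g$ in \eqref{S}, we get
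$$\|\xi-g\|\le0.1+2\cdot6^{2K}C_0\sqrt\delta\le0.2.$$
So every such $\xi$ has $\|\xi\|\le1.3$ and $\|\xi^\perp\|\ge0.6$.

For small $r$, the norm of the inner product $\langle Z\cdot,\cdot\rangle$ is within a factor $1.1$ of $\|\cdot\|$. Lemma \ref{lem-orbit} applies in this inner product with $\varepsilon=C\ell^2$. It yields a vector $w$ with $\|w^\perp\|\ge0.6$ and $\|A_bw-w\|^2\le C\ell^2/K$ for all $b\in\Delta$. Now \eqref{move} gives $\ell^{2j+4}\le C\ell^2/K$, as required.
\end{proof}

\section{Kurdyka--{\L}ojasiewicz-like property and local convergence}

For a small ball $B$ about $\bar p$, define
$$\varphi_B(p):=\max_{q\in B}\min_{i\in I}(f_i(p)-f_i(q))\quad\mbox{for }p\in B.$$
This function is continuous and nonnegative. Under (A), it vanishes at $\bar p$ by \eqref{gap}. When (A) holds and $j(\bar p)<\infty$, we fix $B=\IB(\bar p,r)$ so small that $\varphi_B\le\frac12$ and that \eqref{mod} holds on $B$ for all the $f_i$ with a common $\omega$. We put $\omega(0):=0$.

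\begin{theorem}\label{thm-KL}
Suppose that {\rm (A)} holds and $j=j(\bar p)<\infty$.

{\rm (i)} If $p,q\in B$ and $F(q)\preceq F(p)$, then $\omega(\dd(p,q))\le\varphi_B(p)$.

{\rm (ii)} For each $p\in B$ with $\varphi_B(p)>0$,
$$\|v(p)\|\ge c\,\varphi_B(p)\,|\log\varphi_B(p)|^{1/(2j+2)}.$$
If the Jacobian $JF$ is $\nu$-H\"older around $\bar p$, then $\|v(p)\|\ge c\,\varphi_B(p)^{1-1/\theta}$.

{\rm (iii)} If $F$ is convex on $M$ and $p$ is close enough to $\bar p$, then every $q\in M$ with $F(q)\preceq F(p)$ lies in $B$. In particular, $\varphi(p)=\varphi_B(p)$.
\end{theorem}

\begin{proof}
(i) The midpoint $x$ of $p$ and $q$ lies in $B$, and \eqref{mod} gives $f_i(p)-f_i(x)\ge\omega(\dd(p,q))$ for each $i$.

(ii) Let $q$ attain the maximum defining $\varphi_B(p)$. Then $F(q)\preceq F(p)$. By \eqref{gap} and (i),
$$\varphi_B(p)\le\|v(p)\|\,\dd(p,q)\le\|v(p)\|\,\omega^{-1}(\varphi_B(p)).$$
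The two forms of $\omega$ give the two inequalities.

(iii) Suppose that $\dd(p,\bar p)<r/2$ and $\varphi_B(p)<\omega(r/2)$. If $q\notin B$ and $F(q)\preceq F(p)$, then a minimal geodesic from $p$ to $q$ meets the boundary of $B$ at a point $q'$ with $F(q')\preceq F(p)$. Since $\dd(p,q')>r/2$, this contradicts (i).
\end{proof}

\begin{theorem}\label{thm-local}
Suppose that {\rm (A)} holds and $j=j(\bar p)<\infty$. For each $\varepsilon>0$ there is $\delta>0$ such that every sequence generated by Algorithm {\rm\ref{alg}} from $p_0\in\IB(\bar p,\delta)$ remains in $\IB(\bar p,\varepsilon)$. If moreover $T_k\to\infty$, the following assertions hold.

{\rm (i)} The sequence converges to a local Pareto optimum $p^*$, and
$$\dd(p_k,p^*)=O\big((\log T_k)^{-1/(2j+2)}\big).$$

{\rm (ii)} If $JF$ is $\nu$-H\"older around $\bar p$, then
$$\varphi_B(p_k)=O\big(T_k^{-\theta/(\theta-2)}\big),\qquad\dd(p_k,p^*)=O\big(T_k^{-1/(\theta-2)}\big).$$
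\end{theorem}

\begin{proof}
Decrease $\varepsilon$ so that $\varepsilon<r/2$ and $2R\|v\|\le r/2$ on $\IB(\bar p,\varepsilon)$. Choose $\delta<\varepsilon/2$ such that $\varphi_B<\omega(\varepsilon/2)$ on $\IB(\bar p,\delta)$. By Theorem \ref{thm-KL}(i), every $q\in B$ with $F(q)\preceq F(p_0)$ lies in $\IB(\bar p,\varepsilon)$. If $p_k\in\IB(\bar p,\varepsilon)$, then \eqref{basic} gives $\dd(p_k,p_{k+1})\le2R\|v(p_k)\|\le r/2$. So $p_{k+1}\in B$, and therefore $p_{k+1}\in\IB(\bar p,\varepsilon)$. The first claim follows by induction.

Put $\varphi_k:=\varphi_B(p_k)$. By \eqref{basic} and Theorem \ref{thm-KL}(ii),
$$\varphi_k-\varphi_{k+1}\ge c\,t_k\|v(p_k)\|^2\ge c\,t_k\varphi_k^{1+a},$$
where $a=1$ in general and $a=1-2/\theta$ in the H\"older case. The numbers $\varphi_k$ decrease strictly, so they are positive. By convexity of $t\mapsto t^{-a}$,
$$\varphi_{k+1}^{-a}-\varphi_k^{-a}\ge a\varphi_k^{-1-a}(\varphi_k-\varphi_{k+1})\ge c\,t_k.$$
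Hence $\varphi_k\le CT_k^{-1/a}$. Theorem \ref{thm-KL}(i) gives $\dd(p_k,p_{k'})\le\omega^{-1}(\varphi_k)$ for all $k'\ge k$. So the sequence converges to a point $p^*$ at the stated rates. Finally $\varphi_B(p^*)=0$, and by Theorem \ref{thm-KL}(i) no other $q\in B$ satisfies $F(q)\preceq F(p^*)$.
\end{proof}

\begin{remark}
(a) One may replace $T_k$ by $k$ if $\inf_kt_k>0$. This covers the Armijo rule when $JF$ is Lipschitz around $\bar p$. In that case, for a generic metric, $\varphi_B(p_k)=O(k^{-5/4})$ and $\dd(p_k,p^*)=O(k^{-1/8})$, whatever $m$ and $n$ are.

(b) The local convergence theorem of \cite[Section 3]{WWL}, which allows quasi-convex objectives, assumes that $\lim_kF(p_k)\succeq F(\bar p)$. Theorem \ref{thm-local} does not, and this too is an effect of curvature. On $\IR^2$, the objectives $\pm y+y^2(1+x^2)$ satisfy (A) at the Pareto optimum $(\frac12,0)$, and $v(x,y)=(-2xy^2,0)$ for $|x|\le\frac12$ and small $y$. So exact descent with unit steps leads from $(\frac12,\varepsilon)$ to $(0,\varepsilon)$, however small $\varepsilon>0$ is.

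(c) The condition $\nabla f_i(\bar p)\ne0$ cannot be omitted. On any manifold, $f_1=f_2=\exp(-1/\dd^2(\cdot,\bar p))$ is convex around $\bar p$ and violates \eqref{KL} for all $e<1$.
\end{remark}

\section{Global convergence}

In the next theorem $\bar p$ may be a cluster point of the sequence, but the existence of a cluster point is not assumed. The curvatures of $M$ need not be bounded from below.

\begin{theorem}\label{thm-global}
Let $F$ be convex on $M$, and let $\{p_k\}$ be generated by Algorithm {\rm\ref{alg}} with $T_k\to\infty$. Suppose that $F(\bar p)\preceq F(p_k)$ for all $k$, where $\bar p$ minimizes none of the $f_i$ and $j(\bar p)<\infty$. Then $\bar p$ is a Pareto optimum, $p_k\to\bar p$, and the estimates of Theorem {\rm\ref{thm-local}} hold with $p^*=\bar p$ and with $\varphi$ in place of $\varphi_B$.
\end{theorem}

\begin{proof}
The values $F(p_k)$ decrease to a limit $F_\infty\succeq F(\bar p)$, and $\sum_kt_k\|v_k\|^2<\infty$ by \eqref{basic}. We claim that no point $q$ satisfies $F(q)\prec F_\infty$. Given such a $q$, put
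$$S_k:=\dd(p_0,q)+\sum_{h<k}t_h\|v_h\|\ge\dd(p_k,q).$$
By \eqref{gap} and \eqref{basic}, $\|v_k\|\ge c/S_k$. Hence
$$t_k\|v_k\|^2\ge c\,\frac{S_{k+1}-S_k}{S_k}\ge c\log\frac{S_{k+1}}{S_k}.$$
So $\{S_k\}$ is bounded, and then $\inf_k\|v_k\|>0$. This forces $\sum_kt_k<\infty$, a contradiction. The claim follows. In particular $\bar p$ is Pareto critical, so (A) holds.

Suppose that $\dd(p_k,\bar p)\ge\varepsilon$ along a subsequence, where $0<\varepsilon\le r$. Let $q_k$ be the point at distance $\varepsilon$ from $\bar p$ on a minimal geodesic to $p_k$. By convexity $F(q_k)\preceq F(p_k)$, so a cluster point $q$ of $\{q_k\}$ satisfies $F(q)\preceq F_\infty$. By \eqref{mod}, the midpoint $x$ of $\bar p$ and $q$ satisfies $F(x)\prec F_\infty$, contrary to the claim. Thus $p_k\to\bar p$. The remaining assertions follow from Theorem \ref{thm-local}, applied to a tail of the sequence, and Theorem \ref{thm-KL}(i) and (iii).
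\end{proof}

\section{Sharpness of the exponents}

Fix an orthonormal pair $(u,e_1)$ at $\bar p$, and put $\gamma(s):=\exp_{\bar p}(su)$ and $\cR:=\cR_u$. We use Fermi coordinates $x=(s,y)\in\IR\times\IR^{m-1}$ along $\gamma$, with $y_1$ corresponding to $e_1$, and write $D$ for coordinate derivatives. The metric coefficients differ from the Euclidean ones by $O(|y|^2)$, and
$$g_{ss}=1-\langle\cR(s)y,y\rangle+O(|y|^3).$$
Thus all Christoffel symbols are $O(|y|)$, and $\nabla_{\partial_s}\partial_s=(0,\cR(s)y)+O(|y|^2)$. For a smooth function $h$ and a vector $X=(X_0,X')\in\IR\times\IR^{m-1}$, it follows that
\begin{equation}\label{hess}
\begin{split}
{\rm Hess}\,h(X,X)\ge{}& D^2h(X,X)-\langle\cR(s)y,\partial_yh\rangle X_0^2\\
&-C|Dh|\big(|y|^2X_0^2+|X'|^2\big).
\end{split}
\end{equation}

We shall make $\pm y_1$ convex by adding a function that is very flat along $\gamma$. Fix an integer $N\ge0$, let $a_l:=2^{-l}$, and choose one of the sequences
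$$\mbox{(P)}\quad\rho_l:=2^{-l\nu/(N+2)};\qquad\qquad\mbox{(L)}\quad\rho_l:=l^{-1/\tau},\quad 0<\tau<N+2.$$
In both cases $\sum_l\rho_l^{N+2}<\infty$, and there is $l_0$ such that $a_l\le\rho_l^{N+2}\le1$ and $\rho_l/2\le\rho_{l+1}\le\rho_l$ for $l\ge l_0$. Let $\kappa$ be a smooth function on $[0,\infty)$ with $\kappa=0$ on $[0,1]$, $\kappa''>0$ on $(1,5)$ and $\kappa''=0$ on $[5,\infty)$. Define
$$r_l(x):=\Big(\frac{s^2}{\rho_l^2}+\frac{|y|^2}{a_l^2}\Big)^{1/2},\qquad Q_l:=a_l\rho_l^{N+2}\kappa(r_l),\qquad Q:=\sum_{l\ge l_0}Q_l.$$
Each $Q_l$ is smooth, is convex in the coordinates, vanishes where $r_l\le1$, and satisfies
$$|DQ_l|\le C\rho_l^{N+2},\qquad|D^2Q_l|\le\frac{C\rho_l^{N+2}}{a_l\max\{1,r_l\}}.$$
So $Q$ is nonnegative, continuously differentiable and convex in the coordinates. Moreover $Q(0)=0$, $DQ(0)=0$, and $\partial_yQ$ is a nonnegative multiple of $y$.

For $x\ne0$ near $0$, let $l(x)$ be the first index with $r_l(x)\ge2$. Then $l(x)\to\infty$ as $x\to0$. Since $r_{l+1}\le2r_l$, for $l=l(x)$ we have $2\le r_l(x)\le4$, and consequently
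\begin{equation}\label{scale}
|s|\le4\rho_l,\qquad|y|\le4a_l,\qquad D^2Q_l(x)(X,X)\ge c\big(a_l\rho_l^NX_0^2+|X'|^2\big).
\end{equation}

In case (P) we also have $r_{l+1}\ge2^{\nu/(N+2)}r_l$. Only boundedly many indices below $l(x)$ then contribute at $x$, so
\begin{equation}\label{DQ}
|DQ(x)|\le C\rho_{l(x)}^{N+2}.
\end{equation}
In this case $DQ$ is $\nu$-H\"older. For $\nu<1$ this follows from $\sum_l\min\{a_l^\nu,a_l^{\nu-1}t\}\le Ct^\nu$. For $\nu=1$ it follows from $\sum_l|D^2Q_l|\le C\sum_{r_l>1}r_l^{-1}\le C$.

\begin{lemma}\label{lem-convex}
Let $P(y)$ be a convex, continuously differentiable function near $0\in\IR^{m-1}$, with $P(0)=0$ and $DP(0)=0$. Put $f_\pm:=\pm y_1+P+\Lambda Q$. Suppose that there is $C_1$ such that, for each $\Lambda>0$,
\begin{equation}\label{cond}
\langle\cR(s)y,\partial_yf_\pm(x)\rangle\le C_1a_l\rho_l^N,\qquad l=l(x),
\end{equation}
on a punctured neighborhood of $0$, which may depend on $\Lambda$. Then, for large $\Lambda$, the functions $f_\pm$ are convex around $\bar p$ for the metric of $M$.
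\end{lemma}

\begin{proof}
Given $\Lambda$, restrict to a neighborhood where \eqref{cond} holds and $|Df_\pm|\le2$. Fix $x\ne0$ there and let $l=l(x)$. In $f_\pm$, replace the coordinate-convex function $P+\Lambda(Q-Q_l)$ by its tangent affine function at $x$. We get a smooth function $h\le f_\pm$ with the same value and differential at $x$. By \eqref{hess}, \eqref{scale}, \eqref{cond} and $a_l\le\rho_l^N$, at $x$ we have
$${\rm Hess}\,h(X,X)\ge(c\Lambda-C)\big(a_l\rho_l^NX_0^2+|X'|^2\big),$$
with $c,C$ independent of $\Lambda$. This is nonnegative for large $\Lambda$. At $x=0$ we take $h=\pm y_1$, whose Hessian vanishes there. So along each geodesic, $f_\pm$ is touched from below at every point by a smooth function whose second derivative at that point is nonnegative. A continuous function with this property is convex.
\end{proof}

In the next theorem, an \emph{example} consists of a map $F:M\to\IR^2$ satisfying (A) and a sequence $p_k\to\bar p$ generated by Algorithm \ref{alg} with $v_k=v(p_k)$ and $t_k=1$, along which eventually $\varphi=\varphi_B$.

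\begin{theorem}\label{thm-sharp}
{\rm (i)} Let $M$ and $\bar p$ be arbitrary. Let $N$ be an integer with $0\le N\le j(\bar p)$, let $\nu\in(0,1]$, and put $\vartheta:=(N+2)(1+1/\nu)$. There is an example in which $JF$ is $\nu$-H\"older around $\bar p$ and, for large $k$,
$$\|v(p_k)\|\le C\varphi(p_k)^{1-1/\vartheta},\quad\varphi(p_k)\ge c\,k^{-\vartheta/(\vartheta-2)},\quad\dd(p_k,\bar p)\ge c\,k^{-1/(\vartheta-2)}.$$

{\rm (ii)} Let $M$ and $\bar p$ be arbitrary. For each $\tau\in(0,2)$ there is an example with $\dd(p_k,\bar p)\ge c(\log k)^{-1/\tau}$ for large $k$.

{\rm (iii)} For each integer $j\ge1$ there are a complete metric on $\IR^3$ and a point $\bar p$ with $j(\bar p)=j$ such that the conclusion of {\rm (ii)} holds for each $\tau\in(0,2j+2)$.

If $M$ is a Hadamard manifold, the maps in {\rm (i)} and {\rm (ii)} can be taken convex on $M$.
\end{theorem}

\begin{proof}
We first verify \eqref{cond} in each case.

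For (i), choose a pair $(u,e_1)$ of order at least $N$, the sequence (P), and $P=0$. Then $|\langle\cR(s)y,e_1\rangle|\le C|s|^N|y|$. By \eqref{DQ}, $\Lambda|DQ|\le\rho_l^N$ near $0$. So \eqref{cond} follows from \eqref{scale}.

For (ii), choose $N=0$, the sequence (L), and $P=0$. Then \eqref{cond} holds because $|y|\le4a_l$ and $|Df_\pm|\le2$ near $0$.

For (iii), let $g_0$ be the metric of the hyperbolic plane in normal coordinates $y=(y_1,y_2)$. Take a complete metric on $\IR^3$ that near $\bar p=0$ equals
$$W^2ds^2+g_0,\qquad W^2:=1+(y_2-s^jy_1)^2+y_1^3.$$
The slices $s={\rm const}$ are totally geodesic, $(s,y)$ are Fermi coordinates along the $s$-axis, and
$$\cR(s)y=-(y_2-s^jy_1)\,(-s^j,1).$$

Let us check that $j(\bar p)=j$. The curvature operator at $\bar p$ is diagonal in the basis $\partial_s\wedge\partial_1$, $\partial_s\wedge\partial_2$, $\partial_1\wedge\partial_2$, with sectional curvatures $0,-1,-1$. So a pair $(u',w)$ has order $0$ unless it spans the plane $\Pi$ of $\partial_s$ and $\partial_1$. The plane $\Pi$ maximizes the sectional curvature at $\bar p$. Hence, for a pair spanning $\Pi$, the number $\langle\cR_{u'}'(0)w,w\rangle$ is the derivative along $u'$ of the curvature of any smooth field of planes extending $\Pi$. The field spanned by $\partial_s$ and $\partial_1$ has curvature
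$$-\frac{{\rm Hess}_{g_0}W(\partial_1,\partial_1)}{W\,g_0(\partial_1,\partial_1)}=-3y_1+O(s^2+|y|^2).$$
So the pair has order $1$ unless $u'=\pm\partial_s$. In that last case it has order $j$, since $\cR(s)e_1=s^j(-s^j,1)$.

Now choose $N=2j$ and the sequence (L). Let $P=P(y_2)$ be the even function with $P(0)=0$ and
$$P'(t)=4^j\big(\tfrac12\log_2(1/t)\big)^{-j/\tau}\quad\mbox{for small }t>0.$$
Since $\cR(s)$ is negative semidefinite, $\langle\cR(s)y,\partial_yQ\rangle\le0$. The left-hand side of \eqref{cond} is therefore at most
\begin{equation}\label{prod}
-(y_2-s^jy_1)\,(P'(y_2)\mp s^j).
\end{equation}
By \eqref{scale}, $|s|^j\le4^j\rho_l^j$ and $|s^jy_1|\le4^{j+1}\rho_l^ja_l$. Suppose first that $|y_2|\ge4^{j+1}\rho_l^ja_l$. For large $l$ we then have $\log_2(1/|y_2|)\le2l$, so $|P'(y_2)|\ge4^j\rho_l^j$. Each factor in \eqref{prod} is zero or has the sign of $y_2$, and \eqref{prod} is nonpositive. Otherwise the first factor is $O(\rho_l^ja_l)$, and the second is $O(\rho_l^j)$ because $|y_2|\le4a_l$. Thus \eqref{cond} holds.

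In all three cases, fix $\Lambda$ as in Lemma \ref{lem-convex}. Set $F:=(\zeta f_+,\zeta f_-)$, where $\zeta\ge0$ is a smooth cutoff with small support that equals $1$ near $\bar p$. Since $\nabla f_\pm(\bar p)=\pm e_1$, assumption (A) holds. Put $\chi(s):=\Lambda Q(s,0)$. The sum of the two objectives is nonnegative on $M$, and $F(\bar p)=0$. Along $\gamma$ the gradients are $\chi'(s)\gamma'(s)\pm e_1$. Hence, for small $s>0$,
\begin{equation}\label{axis}
\varphi(\gamma(s))=\varphi_B(\gamma(s))=\chi(s),\qquad v(\gamma(s))=-\chi'(s)\gamma'(s).
\end{equation}
The function $\chi$ is convex and of class $C^2$, with $\chi'(0)=\chi''(0)=0$ and
$$0<\chi'(s)\le C\sum_{\rho_l<s}a_l\rho_l^{N+1}\quad\mbox{for small }s>0.$$
In case (P) we have $a_l\rho_l^{N+2}=\rho_l^\vartheta$. So $\chi'(s)\le Cs^{\vartheta-1}$, while the term with $l=l(s,0)$ gives $\chi(s)\ge cs^\vartheta$. In case (L) we get $\chi'(s)\le C2^{-s^{-\tau}}$.

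Take $s_0>0$ so small that $\chi''\le(1-\beta)/2$ on $[0,s_0]$, and put $s_{k+1}:=s_k-\chi'(s_k)$. Then $s_k/2\le s_{k+1}<s_k$, $s_k\to0$, and $\chi(s_{k+1})\le\chi(s_k)-\beta\chi'(s_k)^2$. By \eqref{axis}, $p_k:=\gamma(s_k)$ is generated by Algorithm \ref{alg} with exact directions and unit steps. For large $k$, let $k'$ be the first index with $s_{k'}\le4s_k$. Then $s_{k'}\ge2s_k$, and so
$$s_k\le s_{k'}-s_k\le k\,\chi'(4s_k).$$
This gives $s_k\ge c\,k^{-1/(\vartheta-2)}$ in case (P), and $s_k\ge c(\log k)^{-1/\tau}$ in case (L). Together with \eqref{axis} and the bounds on $\chi$ and $\chi'$, this proves (i)--(iii).

Finally, let $M$ be a Hadamard manifold. Suppose that $\zeta=1$ on $\IB(\bar p,2\varepsilon)$ and that $f_\pm$ are convex there. Replacing $P+\Lambda Q$ by its tangent affine functions shows that $\zeta f_\pm$ is touched from below at every point by a smooth function with uniformly bounded Hessian. Let $\eta$ be a smooth convex function that vanishes exactly on $[0,\varepsilon^2]$. Since ${\rm Hess}\,\dd^2(\cdot,\bar p)\ge2\,\Id$, adding a large multiple of $\eta(\dd^2(\cdot,\bar p))$ to both objectives makes them convex on $M$. Their sum remains nonnegative, and nothing changes near $\bar p$.
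\end{proof}

Theorems \ref{thm-KL}(ii) and \ref{thm-sharp}(i) together answer the question of the introduction. When $j(\bar p)=\infty$, the latter applies with arbitrarily large $N$.

\begin{corollary}\label{cor-iff}
Let $\bar p\in M$, $\nu\in(0,1]$ and $e\in(0,1)$. The following are equivalent.

{\rm (a)} For every $F$ that satisfies {\rm (A)} and has a $\nu$-H\"older Jacobian around $\bar p$, there are a small ball $B$ and $c>0$ such that $\|v\|\ge c\,\varphi_B^{\,e}$ near $\bar p$.

{\rm (b)} $j(\bar p)<\infty$ and $\displaystyle e\ge1-\frac{\nu}{(1+\nu)(j(\bar p)+2)}$.
\end{corollary}

In particular, no metric makes the exponent $\frac12$ of \cite{WWL} automatic, while a generic metric makes the exponent $\frac9{10}$ automatic for Lipschitz Jacobians.

\end{document}
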